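# A Critical Temperature for Loss Reweighting: Why Two-Stage Training Helps in Imbalanced Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as ABSGD address data imbalance by weighting each sample in proportion to $\exp(\text{loss}/\lambda)$. In practice, the weights are switched on only after a stage of ordinary training. We prove that this delay can decide between success and failure. We study gradient flow from a random start for the predictor $|w^\top x|$, with $n\gg d\to\infty$ Gaussian samples whose labels vanish outside a rare class. Our main result caps the normalized weights at about $\log(n/d)/d$, which is no restriction when $n\ge de^d$.

The critical temperature is $\lambda=2$. For fixed $\lambda<2$, the learned feature stays asymptotically orthogonal to the true one for all time, however large $n$ is. For fixed $\lambda>2$ and $n\ge d^{C}$, with $C$ depending on $\lambda$ and the imbalance, the feature is learned but the rare class is underfitted. In both cases the final worst-class risk grows with the imbalance. Unweighted training followed by reweighted training of the output weight alone keeps this risk below 2, using polynomially many samples.

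Without the cap, we prove the same orthogonality for $\lambda\le1/\log n$. For every fixed $\lambda<2$ we also prove a weaker obstruction that applies to all continuous descent paths.

## 1 Introduction

A model trained on imbalanced data tends to neglect the rare classes. A popular remedy is to pay more attention to samples with large losses. Qi et al. (2023) implement this idea in attentional-biased SGD (ABSGD), whose weights are proportional to $\exp(\text{loss}/\lambda)$. They interpret it as a method for KL-regularized distributionally robust optimization (DRO) and analyze its convergence to a stationary point.

Their large-scale experiments rely on a further ingredient. They first train with a large or infinite temperature $\lambda$ and lower it afterwards, sometimes updating only the last layer. Their ablation study shows that a small $\lambda$ used from the start gives visibly worse features. Stationarity guarantees cannot explain this, because they do not say which stationary point is reached. This leaves a basic question: is the delay a convenience, or can it achieve something that tuning a constant temperature cannot?

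We answer this question for an imbalanced version of phase retrieval, one of the simplest models in which a feature has to be learned. Here **the temperatures that correct the imbalance are also the ones that freeze the feature**.

The mechanism is as follows. A random initialization places many samples with large labels on the wrong side of the hyperplane $w^\top x=0$. To learn the feature, training must move them across it, and their losses must rise on the way. Unweighted training accepts this cost. At low temperature, the weight of such a sample rises quickly enough to push it back. More data does not help, because it brings more extreme samples.

**Our contributions** concern gradient flow in this model.

- For $\lambda<2$ with capped weights, and for $\lambda\le1/\log n$ without a cap, the feature remains asymptotically orthogonal to the truth at all times whenever $n/d\to\infty$ (Theorem 1).
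- For $\lambda<2$ without a cap, a barrier keeps every continuous descent path at an angle of order at least $\min\{1,\sqrt{\log n/d}\}$ from the truth (Theorem 2).
- The constant 2 is sharp. For $\lambda>2$, polynomially many samples suffice to learn the feature, with or without the cap (Theorem 3).
- With the cap and sufficiently many samples, every fixed $\lambda\ne2$ ends with worst-class risk at least of order $\log(1/\pi)$, where $\pi$ is the minority fraction. Two-stage training achieves risk at most 2 (Theorem 4).

## 2 Related Work

**Two-stage Training.** Cao et al. (2019) proposed deferred reweighting, and Kang et al. (2020) proposed retraining the classifier on fixed features. Their evidence for the schedule is experimental. Wang et al. (2023) discuss deferred reweighting through generalization bounds. Abbe et al. (2023) prove a benefit of curricula for learning parities, where the schedule changes the input distribution. We know of no earlier proof that deferring loss-based weights beats constant temperatures.

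**Dynamics of Reweighting.** Zhai et al. (2023) show that a broad class of reweighting methods behaves like unweighted training in overparameterized linear and wide models. Zhao and Thrampoulidis (2026) show that class weights equalize learning speeds in an unconstrained features model. Cao et al. (2026) give a primal-dual algorithm for learning a neuron under group DRO. In our setting, individual weights prevent feature learning permanently.

**Optimization of DRO.** The uncapped objective is the tilted risk of Li et al. (2021) and Qi et al. (2023). As $\lambda\to0$ it becomes the maximal loss (Shalev-Shwartz and Wexler, 2016). The capped objective is the KL-regularized conditional value at risk (Levy et al., 2020).

**Phase Retrieval.** Without reweighting, standard phase retrieval is solved from a random start with nearly linear sample size (Chen et al., 2019; Tan and Vershynin, 2023). Sarao Mannelli et al. (2020) use statistical physics to predict trapping below a finite ratio $n/d$. Our trapping occurs as $n/d\to\infty$.

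Two intuitions from physics guide our proofs. A sum of random exponentials is dominated by its largest terms below a critical temperature (Derrida, 1981). Crossing a sharp ridge dissipates energy, as in the friction model of Prandtl (1928).

## 3 Attentional-biased Gradient Flow

We first describe the model and the algorithm. We then state the results for constant and two-stage temperatures. All proofs are in the Appendix.

### 3.1 Model

**Assumption 1.** The threshold $b\ge3$ is fixed, and $w_*\in\mathbb R^d$ is a unit vector. The inputs $x_1,\dots,x_n$ are i.i.d. $N(0,I_d)$, and
$$z_i=w_*^\top x_i,\qquad y_i=|z_i|\,\mathbf 1\{|z_i|\ge b\}.$$
The initialization $w_0\sim N(0,I_d/(4d))$ is independent of the data. Limits are taken as $d\to\infty$, with $n=n(d)$ and $n/d\to\infty$.

The minority class $\{y>0\}$ has probability $\pi=P(|z|\ge b)$, so $b^2\sim2\log(1/\pi)$ for large $b$. The predictor $|w^\top x|$ is a network of two tied ReLU units. Its feature is the direction of $w$, and its output weight is $\|w\|$. Write
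$$u_i=w^\top x_i,\qquad r_i=y_i-|u_i|,\qquad L_i(w)=r_i^2 .$$
Symbols without an index refer to a fresh sample. Let $\theta(w)\in[0,\pi/2]$ be the acute angle between the lines through $w$ and $w_*$. The worst-class risk is
$$\mathcal R(w)=\max\{\mathbb E[L(w)\mid y=0],\ \mathbb E[L(w)\mid y>0]\}.$$

### 3.2 Algorithm and Connection with DRO

For $\lambda>0$ and an integer $1\le k<n$, define
$$F_{\lambda,k}(w)=\max_{p\in\Delta_n,\ p_i\le1/k}\ \sum_i p_iL_i(w)-\lambda\sum_i p_i\log(np_i),$$
where $\Delta_n$ is the probability simplex. The maximizer is
$$p_i=\tfrac1k\min\{1,e^{(L_i-\nu)/\lambda}\},\tag{1}$$
where $\nu=\nu(w)$ makes the weights sum to one. For $\lambda=\infty$ we set $p_i=1/n$, which gives the average loss.

When $k=1$ the cap is void, and $F_{\lambda,1}=\lambda\log(\frac1n\sum_ie^{L_i/\lambda})$ is the objective of ABSGD without weight decay. We also use
$$a=\log(n/d),\qquad k_*=\lceil d/a\rceil .$$
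The cap $1/k_*$ allows a sample to receive an unbounded multiple of its uniform weight. Moreover, $k_*=1$ once $n\ge de^d$.

We model training by the gradient flow
$$\dot w_t=v(w_t),\qquad v=-\nabla F_{\lambda,k}=\sum_i2p_ir_i\operatorname{sign}(u_i)x_i.\tag{2}$$
Although $v$ is discontinuous, Proposition 1 shows that this flow is almost surely well defined for all time.

### 3.3 Convergence Analysis

"With high probability" (w.h.p.) means with probability tending to one.

**Theorem 1 (freezing).** Under Assumption 1, suppose that either

1. $\lambda\in(0,2)$ is fixed and $k=k_*$, or
2. $0<\lambda\le1/\log n$ and $k=1$.

Then $\sup_{t\ge0}\cos\theta(w_t)\to0$ in probability. If $a=O(d)$, then $\sup_{t\ge0}\cos^2\theta(w_t)=O_P(a^{-1/2})$.

**Theorem 2 (barrier without a cap).** Under Assumption 1, fix $\bar\lambda<2$, $M\ge0$ and $\epsilon>0$, and let $0<\lambda\le\bar\lambda$. W.h.p., every $w$ joined to $w_0$ by a continuous path on which $F_{\lambda,1}\le F_{\lambda,1}(w_0)+M$ satisfies
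$$\sin\theta(w)\ge(1-\epsilon)\frac{\sqrt{2\log n}}{\sqrt d+\sqrt{2\log n}}.$$

**Theorem 3 (high temperature).** Under Assumption 1, fix $\lambda\in(2,\infty]$. There are constants $\rho_\lambda\in(0,1/2)$ and $C$, depending only on $\lambda$ and $b$, such that for $n\ge d^C$ and $1\le k\le d$,
$$\sup_{t\ge C\log d}\ \min_\pm\|w_t\pm\rho_\lambda w_*\|\to0\quad\text{in probability}.$$
Moreover, w.h.p. $\theta(w_t)\le1/d$ at some time $t\le C\log d$. For $\lambda=\infty$, this time can be taken to be a deterministic $T_1$.

**Remark.** Theorems 1 and 2 have no upper limit on the sample size or the training time. The bound in Theorem 2 becomes stronger as data are added. Theorem 3 shows that 2 is the critical value with and without the cap: above it the flow reaches angle $1/d$, and below it the flow never does.

### 3.4 Two-stage Training

We use the last-layer version of the schedule in Qi et al. (2023).

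**Stage 1.** Run (2) with $\lambda=\infty$ until time $T_1$, and set $e=w_{T_1}/\|w_{T_1}\|$.

**Stage 2.** Minimize the convex function $\rho\mapsto F_{\lambda_2,k}(\rho e)$ over $\rho\ge0$. Return $\hat w=\hat\rho e$, where $\hat\rho$ is the minimizer.

**Theorem 4 (separation).** Suppose Assumption 1 holds.

1. Let $k=k_*$ and fix $\lambda\in(0,\infty]\setminus\{2\}$. If $\lambda>2$, assume $n\ge d^{C}$ with $C$ as in Theorem 3. Then
$$\liminf_{t\to\infty}\mathcal R(w_t)\ge b^2/4-o_P(1).$$
2. Let $1\le k\le d$, fix $\lambda_2\in(0,b^{-2}]$, and assume $n\ge d^{C(b)}$. Then w.h.p. $\mathcal R(\hat w)\le2$.

The ratio between the two bounds tends to infinity with the imbalance.

## 4 Conclusion

In imbalanced phase retrieval, capped exponential reweighting freezes the feature below $\lambda=2$ and underfits the minority above it. Deferring the weights avoids both failures.

The results are asymptotic. They concern gradient flow without weight decay, and do not cover ABSGD at a finite step size or methods that use class frequencies. Two cases remain open. One is the boundary $\lambda=2$. The other is orthogonality for uncapped weights at a constant $\lambda<2$ and polynomial $n$, where we prove only the weaker bound of Theorem 2.

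# Appendix

## A Theoretical Analysis of Theorems 1 and 2

**Notations.** Let $X_S$ be the matrix with rows $x_i$, $i\in S$. For finite $\lambda$, put $G=F_{\lambda,k}+\lambda\log(n/k)$. This quantity is nondecreasing in $\lambda$. By (1), $G=\sum_ip_i\max\{L_i,\nu\}$. Using this identity, and testing the uniform weights on $k$ samples, we get
$$G\ge\nu,\qquad G\ge\sum_ip_iL_i,\qquad G\ge\max_{|S|=k}\frac1k\sum_{i\in S}L_i.\tag{3}$$
The *type* of sample $i$ at $w$ is $\operatorname{sign}(z_iu_i)$. The hyperplanes $\{u_i=0\}$ with $y_i>0$ are called *walls*.

In this section we fix $\delta>0$ and discard finitely many events of probability at most $\delta+o(1)$. This suffices because $\delta$ is arbitrary. Constants $c,C$ may depend on $\delta$, on the fixed parameters, and on the bound for $a/d$ when one is assumed. We take $d$ large.

We use three standard facts.

**(F1)** An $m\times d$ standard Gaussian matrix with $m\le d$ has all singular values in $\sqrt d\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound, w.h.p. all $X_S$ with $|S|=m$ have singular values in $\sqrt d\pm3\sqrt{m\log(en/m)}$. Similarly, $\max_i\|x_i\|\le\sqrt d+(1+o(1))\sqrt{2\log n}$ w.h.p.

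**(F2)** Consider a class of sets of VC dimension $V$. With probability at least $1-\delta$, each set $A$ in the class with $nP(A)\ge16(V\log(2en/V)+\log(4/\delta))$ contains at least $nP(A)/2$ samples (Anthony and Shawe-Taylor, 1993).

**(F3)** For a VC-subgraph class of dimension $V$ bounded by $B$, the expected uniform deviation of empirical means is $O(B\sqrt{V/n})$ (van der Vaart and Wellner, 1996). Suppose that, for each $x$, the function $f_w(x)$ depends on $w$ through $w^\top x$ and has a bounded number of monotone pieces. Then $V=O(d)$, by counting the cells of a hyperplane arrangement.

### A.1 The Cost of Crossing a Wall

**Proposition 1.** Almost surely, the flow (2) exists for all time. It crosses walls one at a time and transversally, and only finitely often in bounded time. At a crossing of wall $i$, the velocities before and after satisfy
$$\|v^+\|^2\ge\|v^-\|^2+16p_i^2y_i^2\|x_i\|^2.\tag{4}$$

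*Proof.* The normalizer $\nu$ is a Lipschitz function of the losses. Hence, in each cell cut out by the walls, $v$ agrees with a locally Lipschitz field on $\mathbb R^d$.

Suppose the flow reaches only wall $i$, transversally, heading for the side where $\operatorname{sign}(u_i)=\sigma$. The weights are continuous and $r_i=y_i$ on the wall, so
$$v^+=v^-+4p_iy_i\sigma x_i,\qquad \sigma x_i^\top v^->0.$$
The flow therefore continues uniquely, and (4) follows.

By the area formula, a Borel subset $E$ of a wall sweeps out a Lebesgue-null set under a cell's field exactly when the normal velocity vanishes almost everywhere on $E$. Thus the points whose first hit is tangential, or lies on two walls, form a null set. Also, the transversal crossing points whose continuations lie in a null set are null within their wall. By induction on the number of crossings, almost every $w_0$ has only single transversal crossings.

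Finally, the flow stays in a compact sublevel set. There each crossing increases $\|v\|^2$ by at least a fixed amount, while $\|v\|^2$ is bounded and decreases at a bounded rate. Crossings therefore cannot accumulate in finite time. ∎

The next lemma converts the jumps in (4) into a decrease of the objective.

**Lemma 1.** Let $G_0\ge G(w_0)$ and $\Gamma=\frac1k\max_{|S|=k}\|X_S\|^2$. The crossings in any interval $[t_1,t_2]$ satisfy
$$\sum_{\text{crossings}}16p_i^2y_i^2\|x_i\|^2\le4\Gamma G_0+\Gamma\Big(4+\frac{8G_0}{\lambda}\Big)\big(G(w_{t_1})-G(w_{t_2})\big).$$

*Proof.* The capped simplex is the convex hull of the uniform distributions on $k$ samples. Hence $\|\sum_jp_jx_jx_j^\top\|\le\Gamma$. Cauchy–Schwarz and (3) then give $\|v\|^2\le4\Gamma G_0$.

Let $U=\{j:L_j<\nu\}$. For almost every time between crossings, $\dot p_j=p_j(\dot L_j-\dot\nu)/\lambda$ on $U$ and $\dot p_j=0$ elsewhere. Since $\sum_j\dot p_j=0$, the number $\dot\nu$ is the weighted mean of $\dot L_j$ on $U$. Therefore
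$$\sum_j\dot p_j\dot L_j\le\frac1\lambda\sum_{j\in U}p_j\dot L_j^2\le\frac{4G_0}\lambda\sum_jp_j(x_j^\top v)^2.$$
Here we used $\dot L_j^2=4L_j(x_j^\top v)^2$, and $L_j<\nu\le G_0$ on $U$. It follows that
$$-\frac12\frac d{dt}\|v\|^2=\sum_j\dot p_j\dot L_j+2\sum_jp_j(x_j^\top v)^2\le\Gamma\Big(2+\frac{4G_0}\lambda\Big)\|v\|^2 .$$
Integrate using $\|v\|^2=-\dot G$, and add the jumps (4). ∎

### A.2 Properties of the Data

Choose the sign of $w_*$ so that $w_0^\top w_*\ge0$, and write $\theta_0=\theta(w_0)$. We condition on $w_0$, and may assume $0.4\le\|w_0\|\le0.6$ and $\cos\theta_0\le C/\sqrt d$. Put
$$q(s)=s^{-1}\exp\big(-s/(2\sin^2\theta_0)\big).$$
The next lemma shows that large labels are much more frequent than large initial losses.

**Lemma 2.**

(a) For $s\ge1$, $P(L(w_0)>s)\le Cq(s)$.

(b) For $s\ge b^2$ and either type at $w_0$, the probability that a sample has this type and $y^2>s$ is at least $c\min\{\sqrt s,\sqrt d\}\,q(s)$.

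(c) If $\lambda\le\bar\lambda<2$ and $s\ge1$, then $G(w_0)\le s+Cnq(s)/k$ with probability at least $1-\delta$.

*Proof.* Write $u=\|w_0\|\xi$ and $z=\xi\cos\theta_0+g\sin\theta_0$, where $\xi,g$ are independent standard normals.

(a) We have $y-|u|\le|g|\sin\theta_0-0.3|\xi|$. The Gaussian tail bound gives
$$P(y-|u|>\sqrt s)\le C\sqrt s\,q(s)\,\mathbb Ee^{-0.3\sqrt s|\xi|}\le Cq(s).$$
Also, $P(|u|-y>\sqrt s)\le P(0.6|\xi|>\sqrt s)\le Cq(s)$.

(b) Consider the event that $0<\xi<\min\{1,1/(\sqrt s\cos\theta_0)\}$ and $\pm g\sin\theta_0>\sqrt s+1/\sqrt s$. It implies $u>0$ and $\pm z>\sqrt s$. Its probability is at least $c\min\{1,\sqrt{d/s}\}\sqrt s\,q(s)$.

(c) By monotonicity we may take $\lambda=\bar\lambda$. Let $\psi(t)=\max_{0\le\omega\le1}(\omega t-\lambda\omega\log\omega)$. Then $\psi\ge0$, $\psi(-\infty)=0$ and $\psi'(t)\le\min\{1,e^{t/\lambda}\}$. Maximizing separately over each $kp_i\in[0,1]$ gives
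$$G(w_0)\le s+\frac1k\sum_i\psi(L_i(w_0)-s).$$
By (a),
$$\mathbb E\psi(L(w_0)-s)\le\lambda e^{(1-s)/\lambda}+C\int_1^se^{(t-s)/\lambda}q(t)\,dt+C\int_s^\infty q(t)\,dt.$$
For $1\le t\le s$ we have $q(t)/q(s)\le(1+s-t)e^{(s-t)/(2\sin^2\theta_0)}$. Since $\lambda<2$ and $\sin\theta_0\to1$, all three terms are $O(q(s))$. Markov's inequality finishes the proof. ∎

**Lemma 3.** Assume $a=O(d)$. Fix $h\in\mathbb R$ and let $H=\{i:y_i^2>2a-h\}$. There is $c_1>0$, independent of $h$, such that the following holds w.h.p. with $N=\lceil c_1e^{h/2}d/\sqrt a\rceil$. We have $\|x_i\|^2\ge d/2$ for all $i\in H$. Moreover, every $w$ at which at most $N$ samples of $H$ have changed type since $w_0$ satisfies
$$\cos^2\theta(w)\le\frac{9d}{aN}.$$

*Proof.* Since $a\cos^2\theta_0=O(1)$, Lemma 2(b) shows that the expected number of samples of each type in $H$ is at least $ce^{h/2}d/\sqrt a$. This tends to infinity. For small $c_1$, w.h.p. each type therefore occurs at least $2N$ times at $w_0$.

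The Gaussian tail bound gives $\mathbb E|H|=o(d)$. Let $x_i^\perp$ be the component of $x_i$ orthogonal to $w_*$. These components are independent of $H$. Hence w.h.p. $\|X_H^\perp\|\le3\sqrt d$, and $\|x_i^\perp\|^2\ge d/2$ on $H$.

At $w$, at least $N$ samples of $H$ have type opposite to the sign of $w^\top w_*$. With $e=w/\|w\|$, each of them satisfies $|e^\top x_i^\perp|\ge y_i\cos\theta(w)$. Squaring and summing gives $Na\cos^2\theta(w)\le9d$. ∎

**Lemma 4.** Let $k\le d$. With probability at least $1-\delta$, every $w\ne0$ with $\sin^2\theta(w)\ge1/2$ satisfies
$$G(w)\ge2a\sin^2\theta(w)-7\log a.$$

*Proof.* Put $e=w/\|w\|$ and $s=\sin\theta(w)\sqrt{2a-6\log a}$. Consider the sets
$$\{|e^\top x|\le a^{-1/2},\ |z|\ge s\}\quad\text{and}\quad\{|z|\le a^{-1/2},\ |e^\top x|\ge s\}.$$
Conditioning on the small coordinate shows that each has probability at least
$$c\,a^{-1/2}\cdot a^{-1/2}e^{-a+3\log a}=ca^2d/n.$$
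These sets form a class of VC dimension $O(d)$. By (F2), all of them contain at least $d$ samples.

We have $|r|\ge s-a^{-1/2}$ on the first set if $\|w\|\le1$, and on the second if $\|w\|\ge1$. Now apply (3). ∎

### A.3 Proof of Theorem 2

Choose $s$ with $nq(s)=1$, so that $s=(2+o(1))\log n$. By Lemma 2(c), $G(w_0)+M\le s+C$.

By Lemma 2(b), the expected number of samples of each type with $y_i^2>s+C$ is at least $c\min\{\sqrt s,\sqrt d\}$. This tends to infinity, so w.h.p. there is one such sample of each type.

Since $k=1$, (3) gives $G\ge y_i^2$ on wall $i$. No admissible path can meet the wall of either sample, so both keep their types.

At the endpoint $w$, one of the two has type opposite to the sign of $w^\top w_*$. Its wall separates the ray through $w$ from the nearer of $\pm w_*$. Hence $\sin\theta(w)\ge y_i/\|x_i\|$, and (F1) completes the proof. ∎

### A.4 Proof of Theorem 1

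By passing to subsequences, we may assume that $a/d$ converges in $[0,\infty]$. If the limit is infinite, then $k=1$ in both cases, and Theorem 2 gives the claim. Assume from now on that $a=O(d)$.

**Case 1: fixed $\lambda<2$ and $k=k_*$.** We have $nq(2a)\le d/(2a)\le k$. Lemma 2(c) therefore gives $G(w_0)\le G_0:=2a+C_1$. Since $k\log(en/k)=O(d)$, (F1) gives $\Gamma\le Cd/k$.

Take $H$ and $N$ from Lemma 3, with a large constant $h$ to be chosen. On $H$ we have $y_i^2\ge a$ and $\|x_i\|^2\ge d/2$. Lemma 1 then yields
$$\sum_{\text{crossings of walls in }H}(kp_i)^2\le Ck\big(1+G(w_{t_1})-G(w_{t_2})\big),\tag{5}$$
where $C$ does not depend on $h$.

Suppose that the $N$-th crossing of a wall in $H$ occurs at a finite time $T$. Lemmas 3 and 4 apply on $[0,T]$ and give
$$G_0-G(w_T)\le C_1+7\log a+18d/N.$$
Split $[0,T]$ into the period when $G>2a-h$ and the period afterwards.

- In the first period, $G$ decreases by at most $C_1+h$. By (1) and (3), each crossing has $kp_i\ge e^{-(C_1+h)/\lambda}$. By (5), there are $O_h(k)$ crossings.
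- In the second period, $\nu\le2a-h<y_i^2$, so each crossing has $kp_i=1$. By (5), there are at most $Ck(\log a+d/N)$ crossings.

Since $k=O(d/a)$, we conclude that
$$c_1e^{h/2}\frac d{\sqrt a}\le N\le\big(Ce^{-h/2}+o(1)\big)\frac d{\sqrt a}.$$
This is false when $h$ is large enough. Thus fewer than $N$ such crossings ever occur. Lemma 3 gives $\sup_t\cos^2\theta(w_t)\le C/\sqrt a$.

**Case 2: $\lambda\le1/\log n$ and $k=1$.** If $a/d$ has a positive limit, Lemma 2(c) with $\bar\lambda=1$ gives $G(w_0)\le2a+C$. By (3), no sample with $y_i^2>2a+C$ ever changes type. Lemma 3 then gives the result.

It remains to treat $a=o(d)$. Let $K=\lfloor d/(200a)\rfloor$, which tends to infinity. By (F1), w.h.p.
$$\text{every $X_S$ with $|S|\le2K$ has singular values in }[\sqrt d/2,\,2\sqrt d].\tag{6}$$

Put $\ell_0=\sqrt{2a+C_1}$, where $C_1$ is a large constant. For $s\ge\ell_0$ we have $q(s^2)\le q(\ell_0^2)e^{-\ell_0(s-\ell_0)}$. Lemma 2(a) therefore gives
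$$\mathbb E\sum_{i:\,|r_i(w_0)|>\ell_0}e^{\ell_0(|r_i(w_0)|-\ell_0)/2}\le Ce^{-C_1/2}\,d/a.$$
By Markov's inequality, we may assume that
$$\#\{i:|r_i(w_0)|>s\}\le Ke^{-\ell_0(s-\ell_0)/2}\qquad\text{for all }s\ge\ell_0.\tag{7}$$

Set $\varepsilon=100/\ell_0$, $\ell_*=\ell_0+2\varepsilon$ and $\ell(t)=\sqrt{G(w_t)}$. Let $D(t)$ be the length of the trajectory up to time $t$. Let $T\in[0,\infty]$ be the first time at which $\ell\le\ell_*$. We claim that up to time $T$,
$$D(t)<\tfrac\varepsilon2\sqrt{K/d}.\tag{8}$$

While (8) holds, (6) implies
$$\#\{i:|x_i^\top(w_t-w_0)|>\varepsilon\}\le4dD^2/\varepsilon^2\le K.\tag{9}$$
For $t<T$, let $S=\{i:|r_i|>\ell-\varepsilon\}$. By (7) and (9),
$$|S|\le m:=Ke^{-\ell_0(\ell-\ell_*)/2}+4dD^2/\varepsilon^2\le2K.$$
Outside $S$ we have $p_i\le e^{-200/\lambda}\le n^{-200}$. Using (6) again,
$$\|v\|\ge\sqrt d\,(\ell-\varepsilon)\|p_S\|_2-4n^{-199}\ell\sqrt d\ \ge\ \tfrac12\ell\sqrt{d/m}.$$
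Since $-2\ell\dot\ell=\|v\|^2=\|v\|\dot D$, it follows that
$$\dot D\le-\dot\ell\Big(4\sqrt{K/d}\;e^{-\ell_0(\ell-\ell_*)/4}+\frac{\ell_0}8D\Big).$$
Multiplying by $e^{\ell_0\ell/8}$ and integrating gives $D\le(32/\ell_0)\sqrt{K/d}$. The right side of (8) equals $(50/\ell_0)\sqrt{K/d}$. Hence (8) cannot fail up to time $T$, which proves the claim.

Now apply Lemma 3 with $h=-(C_1+401)$, so that $y_i>\ell_*$ on $H$. At any time up to $T$, a sample of $H$ whose type has changed is either counted in (9) or satisfies $|w_0^\top x_i|\le\varepsilon$. In the latter case $r_i(w_0)>\ell_0$, so it is counted in (7). Thus at most $2K=o(N)$ samples of $H$ have changed type.

After time $T$ we have $G\le\ell_*^2<y_i^2$ on $H$. By (3), none of these samples changes type again. Lemma 3 completes the proof. ∎

## B Theoretical Analysis of Theorems 3 and 4

**Notations.** In the proof of Theorem 3, constants depend only on $\lambda$ and $b$. Let $\phi(r)=\lambda(e^{r^2/\lambda}-1)$, with $\phi(r)=r^2$ for $\lambda=\infty$. Then $\phi''\ge2$. Define
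$$\hat Z(w)=\frac1n\sum_i\phi(r_i),\qquad Z(w)=\mathbb E\phi(r).$$
The uncapped flow is the gradient flow of $\hat Z$, slowed by the factor $1+\hat Z/\lambda$. Let $\Phi$ be the standard normal distribution function.

We condition on $w_0$. W.h.p., $0.4\le\|w_0\|\le0.6$ and $\tan\theta_0\le d$.

### B.1 Proof of Theorem 3

**Step 1: an integrable envelope.** Let $\Pi=\operatorname{span}(w_*,w_0)$. Write the projection of $x$ on $\Pi$ as $R\omega$, with $\|\omega\|=1$. Since $\lambda>2$, we have $Z(w_0)\le\mathbb E\phi(R)<\infty$.

The set $\mathcal K=\{w\in\Pi:Z(w)\le\mathbb E\phi(R)\}$ is bounded, and it is closed by Fatou's lemma. As a subset of the plane, it does not depend on $d$.

Suppose $\lambda$ is finite, and put $f_w(\omega)=|w_*^\top\omega|-|w^\top\omega|$. Then
$$R^2f_w^2-b^2\le L(w)\le(R|f_w|+b)^2.$$
Integrating the lower bound over $R$ shows that $\mathbb E_\omega[1/(1-2f_w^2/\lambda)_+]$ is bounded on $\mathcal K$. The functions $f_w^2$ are uniformly Lipschitz on the circle, and $\int_0^1dt/t$ diverges. This forces $\max_\omega2f_w^2/\lambda\le1-c$ on $\mathcal K$. Consequently, on a neighborhood of $\mathcal K$ in $\Pi$,
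$$L(w)/\lambda\le(1-c)R^2/2+C.\tag{10}$$
On this neighborhood, $Z$ is continuously differentiable away from 0. Moreover, $\phi(r)$ and each coordinate of $\phi'(r)x$ have bounded moments of some order greater than one. These conclusions are immediate for $\lambda=\infty$.

**Step 2: the population flow.** Let $\bar w_t$ solve $\dot{\bar w}=\mathbb E[\phi'(r)\operatorname{sign}(u)x]$ with $\bar w_0=w_0$. This is the gradient flow of $Z$ in $\Pi$, so it stays in $\mathcal K$.

Write $\rho=\|\bar w\|$, $u=\rho\xi$ and $z=\xi\cos\theta+g\sin\theta$. The radial velocity $\mathbb E[\phi'(y-\rho|\xi|)|\xi|]$ is positive for small $\rho$, uniformly in $\theta$. Hence $\rho\ge c$ at all times. The angular velocity satisfies
$$-\rho\dot\theta=\mathbb E[\phi'(y-\rho|\xi|)\operatorname{sign}(\xi)g].$$

For $\xi>0$, $s\ge0$ and $0<\theta<\pi/2$,
$$\mathbb E_g[g\,\mathbf 1\{|z|\ge s\}]=\Phi'\Big(\frac{s-\xi\cos\theta}{\sin\theta}\Big)-\Phi'\Big(\frac{s+\xi\cos\theta}{\sin\theta}\Big)\ge0.$$
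Since $\phi''\ge2$, the function $\phi'(y-\rho|\xi|)-2b\,\mathbf 1\{|z|\ge b\}$ is nondecreasing in $|z|$. It is therefore a constant plus a positive mixture of such indicators. By symmetry in $\xi$,
$$\begin{aligned}-\rho\dot\theta&\ge2b\,\mathbb E[\mathbf 1\{|z|\ge b\}\operatorname{sign}(\xi)g]\\&=4b\,\Phi'(b)\sin\theta\,\big(2\Phi(b\cot\theta)-1\big)\ \ge\ c\sin\theta\cos\theta.\end{aligned}\tag{11}$$
Thus $\tan\theta(\bar w_t)\le de^{-ct}$. Choose $T=C\log d$ so that $\theta(\bar w_t)\le d^{-2}$ for $t\ge T/2$.

By (11) and the radial bound, every minimizer of $Z$ is a nonzero multiple of $w_*$. The function $\rho\mapsto Z(\rho w_*)$ is strictly convex for $\rho\ge0$ wherever it is finite. The minimizers are therefore $\pm\rho_\lambda w_*$ for a single $\rho_\lambda>0$.

The derivative of this function at $\rho=1/2$ is
$$\mathbb E\big[z^2e^{z^2/(4\lambda)}(\mathbf 1\{|z|<b\}-\mathbf 1\{|z|\ge b\})\big].$$
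Under the density proportional to $z^2e^{z^2/(4\lambda)}\Phi'(z)$, the second moment is $3/(1-1/(2\lambda))\le4$. By Markov's inequality, the set $\{|z|\ge b\}$ has mass at most $4/9$. The derivative is therefore positive, and $\rho_\lambda<1/2$.

At some time in $[T/2,T]$ we have $\|\nabla Z\|^2\le C/T\to0$. Every limit of these points is a critical point on the line through $w_*$, and hence a minimizer. Since $Z$ decreases along the flow,
$$Z(\bar w_T)\le\min Z+o(1).\tag{12}$$

**Step 3: the empirical flow follows it.** In this step, $w_t$ denotes the gradient flow of $\hat Z$. Split the loss as
$$\phi(r)=\phi((|u|-y)_+)+\phi((y-|u|)_+).$$
Let $\hat V_1,\hat V_2$ be the empirical means of the negative gradients of the two terms. Let $V_1,V_2$ be their expectations, and put $\Delta=w-\bar w$.

The first term is convex in $w$, so $\langle\hat V_1(w)-\hat V_1(\bar w),\Delta\rangle\le0$. For the second term,
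$$\langle V_2(w)-V_2(\bar w),\Delta\rangle\le\mathbb E\big[\phi''(y)(\Delta^\top x)^2+2\phi'(y)|\Delta^\top x|\mathbf 1_E\big]\le C\|\Delta\|^2,$$
where $E$ is the event that $w^\top x$ and $\bar w^\top x$ have different signs. To see the last bound, let $\tilde R$ be the norm of the projection of $x$ on $\operatorname{span}(w_*,w,\bar w)$. Then $y\le\tilde R$ and $|\Delta^\top x|\le\|\Delta\|\tilde R$. The event $E$ is independent of $\tilde R$ and has probability at most $\|\Delta\|/\|\bar w\|$. The remaining integrals are finite because $\lambda>2$.

Grönwall's inequality now gives
$$\sup_{t\le T}\|w_t-\bar w_t\|\le e^{CT}\int_0^T\Big(\|(\hat V_1-V_1)(\bar w_t)\|+\sup_w\|(\hat V_2-V_2)(w)\|\Big)dt.$$

The $j$-th coordinate of a summand of $\hat V_2$ is bounded by $\phi'(y)$ times the absolute value of the $j$-th coordinate of $x$. This envelope has a moment of order greater than one. Truncating it at $n^{1/4}$ and applying (F3) gives
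$$\mathbb E\sup_w\|(\hat V_2-V_2)(w)\|\le Cd^2n^{-c}.$$
By Step 1, the same truncation gives the same bound for $\hat V_1$ at each fixed $\bar w_t$.

Since $e^{CT}$ is polynomial in $d$, for $n\ge d^C$ we obtain, w.h.p.,
$$\sup_{t\le T}\|w_t-\bar w_t\|\le n^{-c}\le d^{-2}.$$
In particular, $\theta(w_T)\le1/d$. By (F1), $\max_i|L_i(w_t)-L_i(\bar w_t)|\to0$ uniformly on $[0,T]$. Together with (12) and the moment bound of Step 1, this gives $\hat Z(w_T)\le\min Z+o_P(1)$.

**Step 4: the cap and later times.** W.h.p., $\max_iR_i^2\le(2+o(1))\log n$. For finite $\lambda$, (10) shows that the uncapped weights on this trajectory satisfy $p_i\le e^{L_i/\lambda}/n\le n^{-c}<1/d$. The cap is therefore inactive. Since $\hat Z(w_0)\le C$ w.h.p., the flow (2) traces the same trajectory within time $CT$. For $\lambda=\infty$ there is no time change, and we take $T_1=T$.

At all later times, $F_{\lambda,k}(w_t)\le F_*+o_P(1)$, where $F_*=\min_w\lambda\log\mathbb Ee^{L(w)/\lambda}$. For $\lambda=\infty$, such expressions denote ordinary means.

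Fix $M$. The weights computed from the truncated losses $\min\{L_i,M\}$ are at most $e^{M/\lambda}/n\le1/k$. By (F3), uniformly in $w$,
$$F_{\lambda,k}(w)\ge F_M(w)-o_P(1),\qquad F_M(w):=\lambda\log\mathbb Ee^{\min\{L(w),M\}/\lambda}.$$
The function $F_M$ depends only on $(\|w\|,\theta)$. It is continuous on the compact set $[0,\infty]\times[0,\pi/2]$, with value $M$ at infinite norm. As $M\to\infty$, it increases to the untruncated objective.

By compactness, for each neighborhood of $(\rho_\lambda,0)$ there is an $M$ such that $\inf F_M>F_*$ outside that neighborhood. Hence w.h.p. the flow stays in this neighborhood at all later times. ∎

### B.2 Proof of Theorem 4

We use $b^2\le\mathbb E[z^2\mid|z|\ge b]\le b^2+2$, where the upper bound follows from Mills' inequality.

**Part 1.** For $\lambda>2$, Theorem 3 shows that the minority risk at late times is at least $(1-\rho_\lambda)^2b^2-o_P(1)$. This is at least $b^2/4-o_P(1)$.

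For $\lambda<2$, note that every $w$ with norm $\rho$ and angle $\theta$ satisfies
$$\sqrt{\mathcal R(w)}\ge\max\Big\{\rho\sin\theta,\ b-\rho\sqrt{1+(b^2+2)\cos^2\theta}\Big\}.$$
The first term comes from the majority class. The second is the triangle inequality in $L^2$ on the minority class. As $\cos\theta\to0$, the maximum is at least $b/2-o(1)$, uniformly in $\rho$. Theorem 1 gives the claim.

**Part 2.** By Theorem 3 and (F1), w.h.p.
$$\eta:=\max_i\big||e^\top x_i|-|z_i|\big|=o(\sqrt{\log n}).$$
Hence $F_{\lambda_2,k}(e)\le\max_iL_i(e)\le(b+\eta)^2=o(\log n)$.

We may assume $n\ge d^2$, so that $A:=\log(n/k)\ge\frac12\log n$. W.h.p., the $k$ largest labels are at least $(1-o(1))\sqrt{2A}$. At $\rho e$, their residuals have magnitude at least $|1-\rho|(y_i-\eta)-\eta$. By (3),
$$F_{\lambda_2,k}(\rho e)\ge\big(|1-\rho|(1-o(1))\sqrt{2A}-\eta\big)_+^2-\lambda_2A.$$
Comparing this with the value at $\rho=1$ gives
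$$|1-\hat\rho|\le\sqrt{\lambda_2/2}+o(1)\le\frac1{\sqrt2\,b}+o(1).$$
The minority risk is therefore at most $(b^2+2)/(2b^2)+o(1)$. The majority risk is at most $(1+1/(\sqrt2\,b))^2+o(1)$. Since $b\ge3$, both are below 2 for large $d$. ∎
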